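\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}[mythm]{Lemma}
\theoremstyle{definition}
\newtheorem{mydefn}[mythm]{Definition}
\newtheorem{myrem}[mythm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\F}{\mathscr F}
\newcommand{\law}{\mathscr L}
\newcommand{\pb}{\mathscr P}
\newcommand{\dd}{\mathrm d}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\sL}{\mathsf L}
\newcommand{\veps}{\varepsilon}
\newcommand{\var}{\mathrm{var}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

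\title{A Lie bracket criterion for strong optimal feedback controls\\
of control-affine McKean--Vlasov SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the controlled systems for which an optimal control can always be computed from the initial state and the driving noise. The systems are smooth and affine in a control with compact convex range. The diffusion matrix depends only on time and state, and may be degenerate. The law of the state enters the costs and, along the control directions, the drift. We impose two constant rank conditions, and we exclude zero noise and the case of a single control direction transversal to the noise. Then strong optimal controls exist for all square integrable initial data and all continuous costs of linear growth that are convex in the control if and only if the Lie ideal generated by the control fields lies in the range of the diffusion matrix. When it does, there is an optimal Markovian feedback whose closed-loop equation has a unique strong solution. When it does not, there is a smooth cost, convex in the control and independent of the law, for which the optimum is attained by a weak control but by no strong one.
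\end{abstract}

\section{Introduction}

A McKean--Vlasov equation models one member of a large population whose members interact through their empirical distribution. Controlling it is the task of a planner who steers the whole population; see \cite{CD}. We consider the control-affine equation
\begin{equation}\label{o-1}
\dd X_t=\Big[b(t,X_t)+B(t,X_t)\big(\alpha_t+H(t,X_t,\law_{X_t})\big)\Big]\dd t+\sigma(t,X_t)\,\dd W_t,\qquad \law_{X_s}=\mu .
\end{equation}
Here $X_t\in\R^d$ has law $\law_{X_t}$, $W$ is an $m$-dimensional Brownian motion, and $\alpha_t$ takes values in a compact convex set $U\subset\R^k$. We regard $(b,B,\sigma,U)$ as a fixed system, and the interaction $H$ and the costs $f,g$ as data. The objective function and the value function are
\begin{equation}\label{o-2}
J(s,\mu;\Theta)=\E\Big[\int_s^T f(t,X_t,\law_{X_t},\alpha_t)\,\dd t+g(X_T,\law_{X_T})\Big],\qquad
V(s,\mu)=\inf_\Theta J(s,\mu;\Theta),
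\end{equation}
where a control $\Theta$ includes the choice of a filtered probability space.

In this weak formulation, optimal controls are obtained by compactification; see \cite{ENJ,HL} for classical problems. For McKean--Vlasov dynamics, Lacker \cite{La17} proved the existence of optimal Markovian controls without any non-degeneracy. Shao \cite{Shao} studied the uniformly elliptic case, and required in addition that the closed-loop equation be unique in law. These results do not say that the optimal control is \emph{strong}, that is, a non-anticipating function of $X_s$ and $W$. Yet this is the property needed to use the control when the noise is given in advance.

Strong controls are known to give the same infimum under general conditions \cite{La17,DPT}, so the issue is attainment. There are two classical sufficient conditions. One is linear dynamics with costs jointly convex in the state and the control \cite[Chapter 2]{YZ}. The other is ellipticity, through the theorem of Zvonkin and Veretennikov \cite{Zv,Ve}. Equations without strong solutions go back to Tsirelson \cite{Ts} for path-dependent drifts and to Barlow \cite{Ba} for irregular diffusion coefficients. Cox and Robinson \cite{CR} met such equations in a martingale control problem, and further examples appear in \cite{HR,LZ}. For degenerate equations of kinetic type, strong solvability is known when the drift has enough H\"older regularity \cite{Ch,WZ,Kin}. Compactification gives no such regularity for an optimal feedback.

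Our aim is a condition on the system that is both necessary and sufficient. Let $\cI(t,x)$ be the space spanned by the columns of $B$ and their iterated Lie brackets with all the vector fields of the system. Assume the smoothness, constant rank and input conditions (H1)--(H3) of Section 2. Theorem \ref{thm-main} states that strong optimal controls exist for all initial data with second moments and all data satisfying (H4) if and only if
\begin{equation}\label{crit}
\cI(t,x)\subset \im\sigma(t,x)\qquad\text{for all }(t,x)\in[0,T]\times\R^d .
\end{equation}
Under \eqref{crit}, every Borel feedback gives a strongly well-posed equation, and one of these feedbacks is optimal. If \eqref{crit} fails, strong optimal controls fail to exist already for $H=0$ and a smooth cost which is convex in the control and does not depend on the law.

Thus the noise must act \emph{directly} on every direction that the control can influence; hypoellipticity is not enough. For linear systems, \eqref{crit} says that the Kalman controllable subspace lies in $\im\sigma$. For $B=\sigma$ it is the Frobenius integrability condition. When the whole drift is controlled, it is ellipticity. We know of no earlier necessary and sufficient condition of this kind.

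Sufficiency combines the triangular decomposition of geometric control theory \cite{Is} with a conditional use of Veretennikov's theorem. The main work is necessity. We construct a feedback that amplifies the distance between two solutions through infinitely many scales in finite time. The idea of doing this with a random drift and central limit scaling is due to Hess-Childs and Rowan \cite{HR}, who used it for additive noise; in the Brownian case their drifts are unbounded. Three further ingredients are needed here. First, our feedback oscillates on thin cells parallel to $\im\sigma$, which allows it to be bounded and even H\"older continuous. Second, a Lie bracket turns the displacement produced by the control into a displacement across these cells. Third, a moment argument selects one realization that works for \emph{all} pairs of starting points. The last point excludes every strong solution even when uniqueness in law is not available.

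Section 2 sets up the problem and discusses the assumptions. Section 3 states the criterion and proves its sufficiency. Section 4 constructs equations without strong solutions and deduces its necessity.

\section{Framework}

Let $\pb(\R^d)$ be the set of probability measures on $\R^d$, with the weak topology. Let $\pb_p(\R^d)$ consist of those with finite $p$-th moment, with the $L^p$-Wasserstein distance. The total variation norm is $\|\cdot\|_\var$, and $C_b^\infty$ denotes smooth functions that are bounded together with all their derivatives. The coefficients $b,B,\sigma$ are defined on $[0,T]\times\R^d$ and take values in $\R^d$, $\R^{d\times k}$ and $\R^{d\times m}$.

\begin{mydefn}\label{def-1}
Let $s\in[0,T)$ and $\mu\in\pb_2(\R^d)$. A \emph{control} is a tuple $\Theta=(\Omega,\F,\p,\{\F_t\},W,X,\alpha)$ such that
\begin{itemize}
\item[(i)] the filtration satisfies the usual conditions, and $(W_t)_{t\in[s,T]}$ is an $\{\F_t\}$-Brownian motion with $W_s=0$;
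\item[(ii)] $\alpha$ is progressively measurable with values in $U$, and $X$ is a continuous adapted solution of \eqref{o-1}.
\end{itemize}
It is \emph{optimal} if $J(s,\mu;\Theta)=V(s,\mu)$. It is \emph{strong} if $X$ and $\alpha$ are adapted to the completed filtration generated by $X_s$ and $W$. It is a \emph{Markovian feedback control} if $\alpha_t=F(t,X_t)$ for a Borel map $F:[0,T]\times\R^d\to U$. Equation \eqref{o-1} with this $\alpha$ is the \emph{closed-loop equation} of $F$.
\end{mydefn}

Let $\sigma_1,\dots,\sigma_m$ and $B_1,\dots,B_k$ be the columns of $\sigma$ and $B$, and put
\[
\sigma_0=b-\tfrac12\sum_{j=1}^m(\nabla\sigma_j)\sigma_j,\qquad
D_0=\partial_t+\sigma_0\cdot\nabla,\qquad D_j=\sigma_j\cdot\nabla\quad(1\le j\le m).
\]
For smooth time-dependent vector fields $Y,Z$ on $\R^d$, write
\[
[Y,Z]=(\nabla Z)Y-(\nabla Y)Z,\qquad \ad_jZ=D_jZ-(\nabla\sigma_j)Z\quad(0\le j\le m).
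\]
So $\ad_jZ$ is the commutator of $D_j$ and $Z\cdot\nabla$. A \emph{word} is a finite, possibly empty, sequence $I=(j_1,\dots,j_r)$ in $\{0,\dots,m\}$. Its weight $\|I\|$ is its length plus its number of zeros, and $\ad_I=\ad_{j_1}\cdots\ad_{j_r}$.

Let $\mathfrak I$ be the smallest linear space of vector fields that contains $B_1,\dots,B_k$ and is stable under all the maps $\ad_j$ and $[B_l,\cdot\,]$. By the Jacobi identity it is a Lie algebra. Define
\[
\cN(t,x)=\im\sigma(t,x),\qquad \cB(t,x)=\im B(t,x),\qquad \cI(t,x)=\{Z(t,x):Z\in\mathfrak I\}.
\]

The first three conditions concern the system, and the fourth concerns the data.
\begin{itemize}
\item[(H1)] $B,\sigma\in C_b^\infty$, and $b$ is smooth with bounded derivatives of every order $\ge1$. The set $U$ is compact and convex, and $0$ is an interior point of $U$.
\item[(H2)] (i) The non-zero eigenvalues of $\sigma\sigma^*$ are bounded below by a positive constant. (ii) $\dim\cI(t,x)$ is constant.
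\item[(H3)] At every point, $\cN\ne\{0\}$, and either $\cB\subset\cN$ or $\dim\cB\ge2$.
\item[(H4)] $H:[0,T]\times\R^d\times\pb(\R^d)\to\R^k$ is bounded and continuous, and
\[
|H(t,x,\nu)-H(t,x,\nu')|\le C\|\nu-\nu'\|_\var .
\]
The function $f$ is continuous on $[0,T]\times\R^d\times\pb_1(\R^d)\times U$ and convex in $u$, the function $g$ is continuous on $\R^d\times\pb_1(\R^d)$, and
\[
|f(t,x,\nu,u)|+|g(x,\nu)|\le C\Big(1+|x|+\int|z|\,\nu(\dd z)\Big).
\]
\end{itemize}
Under (H1) and (H2)(i), $\sigma$ has constant rank, and its pseudo-inverse $\sigma^+$ is smooth and bounded.

\begin{myrem}\label{rem-ex}
(1) Let $b(t,x)=Ax$, and let $A$, $B$ and $\sigma\ne0$ be constant matrices. Then $\cI=\im[B,AB,\dots,A^{d-1}B]$ and (H2) holds. Condition (H3) means that $\im B\subset\im\sigma$ or $\operatorname{rank}B\ge2$. For instance, the system $\dd x=v\,\dd t$, $\dd v=\alpha\,\dd t+\dd W$ satisfies (H3) and violates \eqref{crit}.

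(2) If $B$ is the identity matrix, then $\cI=\R^d$. Condition (H3) holds when $d\ge2$ and $\sigma$ does not vanish, and \eqref{crit} is ellipticity.

(3) Let $B=\sigma$, and assume (H1) and (H2)(i). Then \eqref{crit} is equivalent to $\ad_j\sigma_i\in\cN$ for $0\le j\le m$ and $1\le i\le m$. In that case $\cI=\cN$, so (H2)(ii) is automatic.
\end{myrem}

\begin{myrem}\label{rem-H3}
Condition (H3) cannot be removed from Theorem \ref{thm-main}. Take $H=0$, $g=0$, a deterministic initial state, and a bounded continuous cost $f(t,x,u)$ convex in $u$. If $\sigma=0$, a deterministic optimal control exists by the usual compactness argument.

Next consider $\dd z=\alpha\,\dd t$, $\dd y=\dd W$ in $\R^2$ with $U=[-1,1]$. Here \eqref{crit} fails, but a strong optimal control exists. Indeed, the optimal laws of $(z,W)$ form a non-empty compact set. Choose one that maximizes $\E\int z_t\,\dd t$, and take two copies $z,z'$ that are conditionally independent given $W$. Then $z\vee z'$ and $z\wedge z'$ are controlled trajectories whose costs have the same sum as those of $z$ and $z'$. So both are optimal, and maximality forces $z=z'$. As in the Yamada--Watanabe theorem, $z$ is therefore adapted to $W$.
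\end{myrem}

\section{Existence of strong optimal feedback controls}

We use two known results. The first is stated in local form, which follows from the global one by truncating the coefficients.

\begin{mylem}[\cite{Ve}; see also \cite{GM}]\label{lem-V}
Let $c(t,z)$ be Borel and locally bounded. Let $\rho(t,z)$ be a continuous, possibly rectangular, matrix which is locally Lipschitz in $z$ uniformly in $t$, with $\rho\rho^*$ positive definite. If two processes solve $\dd z=c(t,z)\,\dd t+\rho(t,z)\,\dd W$ up to a stopping time, with the same initial value and the same Brownian motion, then they coincide up to that time.
\end{mylem}

\begin{mylem}[{\cite[Theorems 2.2 and 2.3, Proposition 2.5]{La17}}]\label{lem-L}
Under $\mathrm{(H1)}$ and $\mathrm{(H4)}$, for every $(s,\mu)\in[0,T)\times\pb_2(\R^d)$ some Markovian feedback control is optimal.
\end{mylem}

In the notation of \cite{La17}, one takes $p=1$, $p'=2$ and $p_\sigma=0$. Assumption C there holds because the drift is affine in $u$ and $f$ is convex in $u$. Lemma \ref{lem-L} gives only a weak solution of the closed-loop equation.

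\begin{mythm}[Criterion for strong optimal controls]\label{thm-main}
Suppose that $\mathrm{(H1)}$--$\mathrm{(H3)}$ hold. The following statements are equivalent.
\begin{itemize}
\item[$\mathrm{(a)}$] $\cI(t,x)\subset\cN(t,x)$ for all $(t,x)\in[0,T]\times\R^d$.
\item[$\mathrm{(b)}$] For every $H$ as in $\mathrm{(H4)}$, every Borel map $F:[0,T]\times\R^d\to U$ and every $(s,\mu)\in[0,T)\times\pb_2(\R^d)$, the closed-loop equation of $F$ has a strong solution, and solutions are pathwise unique and unique in law.
\item[$\mathrm{(c)}$] For all data satisfying $\mathrm{(H4)}$ and every $(s,\mu)\in[0,T)\times\pb_2(\R^d)$, there is an optimal control which is a strong Markovian feedback control.
\item[$\mathrm{(d)}$] For $H=0$, $g=0$, every $f\in C_b^\infty([0,T]\times\R^d\times U)$ convex in $u$, and every initial condition $(s,\delta_x)$, there is a strong optimal control.
\end{itemize}
\end{mythm}

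\begin{proof}
\textbf{Step 1.} We prove that (a) implies (b). For a weakly continuous flow $\nu=(\nu_t)_{t\in[s,T]}$, put $v(t,x)=F(t,x)+H(t,x,\nu_t)$ and consider
\begin{equation}\label{c-1}
\dd X_t=\big[b(t,X_t)+B(t,X_t)v(t,X_t)\big]\dd t+\sigma(t,X_t)\,\dd W_t,\qquad \law_{X_s}=\mu .
\end{equation}
Since $\cB\subset\cI\subset\cN$, we have $B=\sigma\sigma^+B$ with $\sigma^+B$ bounded. So Girsanov's theorem gives a weak solution. Lemma \ref{lem-pu} below gives pathwise uniqueness. By the Yamada--Watanabe theorem, \eqref{c-1} has a unique strong solution $X^\nu$.

The dependence on the law is treated as in \cite{La18}. By Girsanov's theorem, Pinsker's inequality and (H4),
\[
\|\law_{X^\nu_t}-\law_{X^{\nu'}_t}\|_\var^2\le C\int_s^t\|\nu_r-\nu'_r\|_\var^2\,\dd r .
\]
Weakly continuous flows form a complete space for the distance $\sup_t\|\nu_t-\nu_t'\|_\var$. An iterate of the map $\nu\mapsto(\law_{X_t^\nu})_t$ is a contraction, so this map has a unique fixed point $\nu^*$. The solutions of the closed-loop equation are exactly the solutions of \eqref{c-1} with $\nu=\nu^*$. This proves (b).

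\textbf{Step 2.} Under (b), the optimal control of Lemma \ref{lem-L} is strong, which gives (c). Statement (d) is a consequence of (c).

\textbf{Step 3.} If (a) fails, then (d) fails by Theorem \ref{thm-nec} below.
\end{proof}

\begin{mylem}\label{lem-pu}
Assume $\mathrm{(H1)}$, $\mathrm{(H2)}$ and \eqref{crit}. Then pathwise uniqueness holds for \eqref{c-1} for every bounded Borel function $v$.
\end{mylem}

\begin{proof}
We may assume $\dim\cI\ge1$, since otherwise $B=0$. Condition on the past at the first time when two solutions separate. It then suffices to show that two solutions starting from one deterministic point $(t_0,x_0)$, $t_0<T$, agree up to a stopping time that is a.s.\ larger than $t_0$. All equations below are considered until one of the solutions leaves a small neighbourhood of $(t_0,x_0)$.

The distribution $\cI(t,\cdot)$ has constant rank and is involutive. By the Frobenius theorem with the parameter $t$, there are smooth local coordinates $y(t,x),z(t,x)$ with $\cI=\ker\nabla y$. (There is no $y$ if $\cI=\R^d$.) For $Z\in\mathfrak I$,
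\[
Z\cdot\nabla(D_jy)=D_j(Z\cdot\nabla y)-(\ad_jZ)\cdot\nabla y=0 .
\]
Hence each $D_jy$ is a function of $(t,y)$ only. Also $B_l\cdot\nabla y=0$. By It\^o's formula, the equation becomes
\[
\dd y=\beta(t,y)\,\dd t+\gamma(t,y)\,\dd W,\qquad \dd z=c(t,y,z)\,\dd t+\rho(t,y,z)\,\dd W,
\]
with $\beta,\gamma,\rho$ smooth and $c$ bounded and Borel. In particular the two solutions have the same component $y$.

Since $\cI\subset\cN$, the matrix $\gamma$ has constant rank $\dim\cN-\dim\cI$, and the restriction of $\rho$ to $\ker\gamma$ is surjective. Choose a smooth orthogonal matrix $R(t,y)$ whose last columns span $\ker\gamma$. Define a Brownian motion by $(W',W'')=\int R^*(t,y_t)\,\dd W_t$, where the integrand is frozen after the exit time and $W''$ corresponds to $\ker\gamma$. Then
\[
\dd y=\beta\,\dd t+\gamma'\,\dd W',\qquad \dd z=c\,\dd t+\rho'\,\dd W'+\rho''\,\dd W'',
\]
with $\rho''(\rho'')^*$ positive definite. Extend the smooth coefficients to $C_b^\infty$ functions, keeping this positivity, and continue $y$ as the solution of the first equation. It is a functional of $W'$.

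Let $\varphi_t$ be the flow of $\dd\varphi_t=\rho'(t,y_t,\varphi_t)\,\dd W'_t$, $\varphi_{t_0}=\mathrm{id}$. It is a flow of smooth diffeomorphisms \cite{Ku}, and is also a functional of $W'$. By the It\^o--Wentzell formula, for each of the two solutions the process $\zeta_t=\varphi_t^{-1}(z_t)$ satisfies $\dd\zeta_t=\tilde c(t,\zeta_t)\,\dd t+\tilde\rho(t,\zeta_t)\,\dd W''_t$, where
\[
\tilde\rho=(\nabla\varphi_t)^{-1}\rho''(t,y_t,\varphi_t),\qquad
\tilde c=(\nabla\varphi_t)^{-1}\Big[c(t,y_t,\varphi_t)-\tfrac12\sum_{i,j}(\tilde\rho\tilde\rho^*)_{ij}\partial_{ij}\varphi_t\Big].
\]
There is no cross-variation term, because $W'$ and $W''$ are orthogonal.

The process $W''$ remains a Brownian motion when the whole path of $W'$ is added to the initial $\sigma$-field. Under the regular conditional law given $W'$, the coefficients $\tilde c,\tilde\rho$ are deterministic and satisfy the assumptions of Lemma \ref{lem-V}. So the two processes $\zeta$ coincide, and hence so do the two solutions.
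\end{proof}

\begin{myrem}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d) do not use (H3). The implication (d)$\Rightarrow$(a) does not use (H2)(ii).
\end{myrem}

\section{Equations without strong solutions and necessity of the criterion}

We first treat one vector field $Y$ with a scalar feedback, and then return to the control problem.

\subsection{Equations without strong solutions}

\begin{mythm}\label{thm-no}
Let $b,\sigma$ be as in $\mathrm{(H1)}$, and let $Y\in C_b^\infty$ be a vector field. Let $G\subset(0,T)\times\R^d$ be an open set on which $\sigma\ne0$ and $\cN+\R Y$ has constant dimension. Suppose that
\[
\ad_IY\notin\cN+\R Y\quad\text{at some point of $G$, for some word $I$.}
\]
Then there are $s\in(0,T)$, an open ball $K'\subset\R^d$ and $L>0$ with the following property. For every $\veps>0$ there is a H\"older continuous function $a:[0,T]\times\R^d\to[-\veps,\veps]$ such that:
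\begin{itemize}
\item[$\mathrm{(i)}$] $a=0$ for $t\le s$, and $a$ is smooth for $t>s$, with $|\partial_{t,x}^\gamma a|\le C_\gamma(t-s)^{-L|\gamma|}$ for every multi-index $\gamma$;
\item[$\mathrm{(ii)}$] no solution of
\begin{equation}\label{d-1}
\dd X_t=(b+aY)(t,X_t)\,\dd t+\sigma(t,X_t)\,\dd W_t
\end{equation}
on $[s,T]$ with $\p(X_s\in K')>0$ is adapted to the completed filtration generated by $W$ and an $\F_s$-measurable random variable.
\end{itemize}
\end{mythm}

We begin with some preparation. Project a suitable constant vector onto $(\cN+\R Y)^\perp$ and multiply by a cut-off function. This gives a smooth row vector field $\omega$, compactly supported in $G$, such that
\begin{equation}\label{d-2}
\omega\sigma=0\quad\text{and}\quad\omega Y=0\quad\text{everywhere},
\end{equation}
while $\omega\ad_IY\ne0$ on a non-empty open set $G_1\subset G$. After relabelling and shrinking $G_1$, we may assume $\sigma_1\ne0$ on $G_1$.

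For a row vector field $\vartheta$, put $\sL_j\vartheta=D_j\vartheta+\vartheta\nabla\sigma_j$, and define $\sL_J$ for words $J$ by composition. Then
\[
\vartheta\ad_jZ=D_j(\vartheta Z)-(\sL_j\vartheta)Z .
\]
If $(\sL_J\omega)Y$ vanished on $G_1$ for all words $J$, induction on the length of $I$ would give $(\sL_J\omega)\ad_IY=0$ on $G_1$ for all $I$ and $J$. This is false. So there is a least weight $n$ for which some $(\sL_J\omega)Y$ with $\|J\|=n$ is not identically zero on $G_1$, and $n\ge1$ by \eqref{d-2}. Choose $s$, $r_0>0$ and a closed ball $K$ of radius $2r_0$ such that $[s,s+r_0]\times K\subset G_1$ and, on this set,
\begin{equation}\label{d-3}
|\sigma_1|\ge c,\qquad \max_{\|J\|=n}|(\sL_J\omega)Y|\ge c,\qquad (\sL_J\omega)Y=0\ \text{ for }\|J\|<n .
\end{equation}
Here and below, $c$ and $C$ are positive constants that may change from line to line. Let $K'$ be the open ball of radius $r_0$ with the same centre as $K$.

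We measure the separation of two points by
\[
\Delta_t(x,x')=|\omega(t,x)(x'-x)|+|x'-x|^2 .
\]
Since $\omega$ is Lipschitz,
\begin{equation}\label{d-4}
\Delta_t(x,x')\le C\Delta_t(x',x),\qquad \Delta_t(x,x'')\le C\big(\Delta_t(x,x')+\Delta_t(x',x'')\big).
\end{equation}
Fix the exponents
\[
q=n+6,\qquad \beta=10q-4,\qquad \varkappa=\frac1{8n}.
\]
The following lemma is proved in Subsection \ref{sub-amp}.

\begin{mylem}[Amplification]\label{lem-amp}
For every sufficiently small $\lambda>0$ and every interval $[t_0,t_0+\lambda]\subset[s,s+r_0]$, there is a smooth function $a$ which vanishes unless $t_0<t<t_0+\lambda/2$, satisfies
\begin{equation}\label{d-5}
|a|\le\lambda,\qquad|\partial^\gamma_{t,x} a|\le C_\gamma\lambda^{1-10q|\gamma|},
\end{equation}
and has the following property. For all $x,x'\in K$ with $\Delta_{t_0}(x,x')\ge\lambda^{\beta+1}$, the solutions $X,X'$ of \eqref{d-1} that start from $x,x'$ at time $t_0$ and are driven by the same $W$ satisfy
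\[
\p\big(\Delta_{t_0+\lambda}(X_{t_0+\lambda},X'_{t_0+\lambda})<\lambda^\beta\big)\le C\lambda^\varkappa .
\]
The constants do not depend on $\lambda,t_0,x,x'$.
\end{mylem}

For a random variable $Z$, we write $Z=\cO(\delta)$ if $\|Z\|_{L^p}\le C_p\delta$ for every $p<\infty$. The constants $C_p$ are uniform in $\lambda$, in the times involved, and in starting points in $K$. Estimates of this type that are stated without comment follow from (H1) and the inequalities of Burkholder--Davis--Gundy and Gronwall.

\begin{proof}[Proof of Theorem \ref{thm-no}]
\textbf{Step 1.} We construct $a$. Take $\lambda_1\le\veps$ small, and put
\[
\lambda_{i+1}=\lambda_i^{(\beta+1)/\beta},\qquad t_i=s+\sum_{j\ge i}\lambda_j .
\]
Then $t_i-s\le2\lambda_i\le r_0$ and $\lambda_{i+1}^\beta=\lambda_i^{\beta+1}$. Let $a_i$ be given by Lemma \ref{lem-amp} on $[t_{i+1},t_i]$, and set $a=\sum_ia_i$. Property (i) follows from \eqref{d-5}, with $L=10q$. By \eqref{d-5} again, the $a_i$ are bounded in the H\"older norm of order $1/(10q)$. They live on disjoint time intervals, so $a$ is H\"older continuous.

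\textbf{Step 2.} Suppose that (ii) fails. Then there is a solution $X=\Phi(\eta,W)$, where $\eta$ is $\F_s$-measurable and $\Phi$ is non-anticipating. Conditioning on $\{X_s\in K'\}$, we may assume $X_s\in K'$ a.s. Define
\[
w_i(t)=\Big(\int_s^t\mathbf 1_{[t_i-\lambda_i/2,\,t_i]}(r)\,\dd r,\,0,\dots,0\Big),\qquad X^i=\Phi(\eta,W+w_i).
\]
The Cameron--Martin norm of $w_i$ tends to zero. The densities of the laws of $(\eta,W+w_i)$ with respect to the law of $(\eta,W)$ are therefore bounded in $L^2$. Approximating $\Phi$ in probability by functionals continuous in $W$, we obtain
\begin{equation}\label{d-6}
X^i_t\longrightarrow X_t\quad\text{in probability as $i\to\infty$, for every }t .
\end{equation}

\textbf{Step 3.} By the Cameron--Martin theorem, $X^i$ solves \eqref{d-1} with $W+w_i$ in place of $W$. It equals $X$ up to time $t_i-\lambda_i/2$, and $a=0$ on $[t_i-\lambda_i/2,t_i]$. Hence
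\[
X^i_{t_i}-X_{t_i}=\tfrac12\lambda_i\,\sigma_1(t_i,X_{t_i})+\cO(\lambda_i^{3/2}).
\]
On $\{X_{t_i}\in K\}$, outside an event of probability $C\lambda_i$, we thus have $\Delta_{t_i}(X_{t_i},X^i_{t_i})\ge c\lambda_i^2\ge\lambda_i^\beta$.

After time $t_i$, both processes solve \eqref{d-1} with the same noise increments, and the coefficients are Lipschitz there. Fix $l<i$. The probability that $X$ or $X^i$ leaves $K$ before $t_l$ is at most $C\lambda_l$. Apply the Markov property and Lemma \ref{lem-amp} successively on $[t_i,t_{i-1}],\dots,[t_{l+1},t_l]$. This gives
\[
\p\big(\Delta_{t_l}(X_{t_l},X^i_{t_l})<\lambda_l^\beta\big)\le C\sum_{j\ge l}\lambda_j^\varkappa\qquad\text{for all }i>l .
\]
For large $l$ the right-hand side is less than $1/2$. By \eqref{d-6}, the left-hand side tends to $1$ as $i\to\infty$. This is a contradiction.
\end{proof}

\subsection{Proof of the amplification lemma}\label{sub-amp}

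We shift time so that $t_0=0$. For $\bar x\in K$, let $\bar X$ be the solution of the uncontrolled equation $\dd\bar X=b\,\dd t+\sigma\,\dd W$ from $\bar x$, and let $\mathcal J_t$ be its Jacobian with respect to $\bar x$. Primes refer to a second starting point $\bar x'$. The first lemma shows that the flow turns $Y$ into a direction seen by $\omega$.

\begin{mylem}\label{lem-G}
The random variable $\Gamma(\bar x)=\omega(\lambda,\bar X_\lambda)\mathcal J_\lambda Y(0,\bar x)$ satisfies
\[
\p\big(|\Gamma(\bar x)|\le2\lambda^n\big)\le C\lambda^{2\varkappa}.
\]
\end{mylem}

We use the inequality of Carbery and Wright \cite[Theorem 8]{CW}. If $P\ne0$ is a polynomial of degree at most $n$ in a log-concave random vector of any dimension, then
\begin{equation}\label{CW}
\p\big(|P|\le\delta\|P\|_{L^2}\big)\le C_n\delta^{1/n},\qquad\delta>0 .
\end{equation}
By approximation, \eqref{CW} also holds on the sum of the Wiener chaoses of order at most $n$.

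\begin{proof}[Proof of Lemma \ref{lem-G}]
Put $W^0_t=t$. For every smooth row vector field $\vartheta$,
\[
\dd\big(\vartheta(t,\bar X_t)\mathcal J_t\big)=\sum_{j=0}^m(\sL_j\vartheta)(t,\bar X_t)\mathcal J_t\circ\dd W^j_t .
\]
Let $S_J(t)$ be the iterated Stratonovich integral associated with the word $J$. Iterating the last identity gives the stochastic Taylor expansion \cite[Chapter 5]{KP}. By \eqref{d-3} it reads
\[
\Gamma(\bar x)=\lambda^{n/2}\big(P+\cO(\lambda^{1/2})\big),\qquad
P=\sum_{\|J\|=n}\big((\sL_J\omega)Y\big)(0,\bar x)\,\lambda^{-n/2}S_J(\lambda).
\]

The variables $S_J(1)$ with $\|J\|=n$ are linearly independent. Indeed, if $\sum c_JS_J(1)=0$, then by scaling $\sum c_JS_J(t)=0$ for all $t$. Grouping the words by their last letter, write this as $\sum_j\int_0^tP_j\circ\dd W^j=0$. The martingale part gives $P_j=0$ for $j\ge1$, and then $P_0=0$. Induction on the weight shows that all $c_J$ vanish.

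By scaling and \eqref{d-3}, it follows that $\|P\|_{L^2}\ge c$. Since $n\ge1$, \eqref{CW} yields
\[
\p(|\Gamma(\bar x)|\le2\lambda^n)\le\p(|P|\le3\lambda^{1/4})+C\lambda\le C\lambda^{1/(4n)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-amp}]
Set
\[
\tau=\lambda^{10q},\qquad N=\lceil\lambda^{-2q}\rceil,\qquad h=N\tau,\qquad \ell=\tau^{1/2}/\lambda .
\]
The feedback will act during $N$ steps of length $\tau$, on cells of width $\ell$ and thickness $\ell^2$. We have $\lambda^{8q}\le h\le2\lambda^{8q}<\lambda/2$, and
\begin{equation}\label{e-1}
h^{3/2}+\frac{h^2}{\ell}+\frac{h^{5/2}}{\ell^2}\le C\tau,\qquad
\tau=\lambda^{\beta+4},\qquad \ell^2=\lambda^{\beta+2},\qquad
\lambda^{n+1}\tau\sqrt N\ge\lambda^{\beta-1}.
\end{equation}

\textbf{Step 1. A family of feedbacks.}
Take a non-zero $\zeta\in C_c^\infty((0,1))$ with $0\le\zeta\le1$. Take $0\le\chi\in C_c^\infty((-1,1))$ with $\sum_{i\in\Z}\chi(\cdot-i)=1$. A \emph{cell of step $j$} is a triple $Q=(j,y,i)$ with $0\le j<N$, $y\in\ell\Z^d$ and $i\in\Z$. Associate with it the function
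\[
e_Q(t,z)=\zeta\Big(\frac t\tau-j\Big)\,\chi^{\otimes d}\Big(\frac{z-y}\ell\Big)\,
\chi\Big(\frac{\omega(j\tau,y)(z-y)}{\ell^2}-i\Big).
\]
We identify a cell with the set of $z$ where the last two factors are non-zero. For $\xi=(\xi_Q)$ with $|\xi_Q|\le1$, put
\[
a=a^\xi=\lambda\sum_Q\xi_Qe_Q .
\]
At most $2^{d+1}$ of the $e_Q$ are non-zero at any point, and those of step $j$ add up to $\zeta(t/\tau-j)$. This gives \eqref{d-5}.

If $t\in[j\tau,(j+1)\tau]$ and $|z-y|\le C\ell$, then $|\omega(t,z)-\omega(j\tau,y)|\le C\ell$. This has three consequences.
\begin{itemize}
\item[(C1)] Any two points $z,z'$ of a cell of step $j$ satisfy $\Delta_{j\tau}(z,z')\le C\ell^2$.
\item[(C2)] Each set $\{z':\Delta_{j\tau}(z,z')\le\ell^2\}$ meets at most $C$ cells of step $j$.
\item[(C3)] For all $t,z,v$, we have $|a(t,z+v)-a(t,z)|\le C\big(|v|/\ell+|\omega(t,z)v|/\ell^2\big)$.
\end{itemize}
Property (C3) is trivial for $|v|\ge\ell$. For $|v|<\ell$, it follows by estimating the boundedly many $e_Q$ that are non-zero at $z$ or $z+v$.

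\textbf{Step 2. Linearization.}
All estimates in this step are uniform in $\xi$. Let $X$ solve \eqref{d-1} from $x\in K$, and let $\bar x\in K$ satisfy $|x-\bar x|\le h^{3/2}$. Since $|a|\le1$ and $a=0$ after time $h$, we have $X_t-\bar X_t=\cO(h)$ for $t\le\lambda$. Inserting this into the two equations gives
\begin{equation}\label{e-2}
X_t-\bar X_t=Y(0,\bar x)\int_0^ta(r,X_r)\,\dd r+\cO(h^{3/2}),\qquad t\le h .
\end{equation}
By \eqref{d-2}, $\omega(t,\bar X_t)Y(0,\bar x)=\cO(h^{1/2})$ for $t\le h$. Thus $\omega(t,\bar X_t)(X_t-\bar X_t)=\cO(h^{3/2})$. By (C3) and \eqref{e-1},
\[
\int_0^ha(r,X_r)\,\dd r=\kappa+\cO(\tau),\qquad\text{where }\kappa=\int_0^ha(r,\bar X_r)\,\dd r .
\]
So the feedback may be evaluated along the uncontrolled path, which does not depend on $\xi$.

On $[h,\lambda]$, both $X$ and $\bar X$ follow the uncontrolled flow. Its Jacobian at $\bar X_h$ is $\mathcal J_\lambda\mathcal J_h^{-1}=\mathcal J_\lambda+\cO(h^{1/2})$, and its second derivatives are $\cO(1)$. Taylor's formula and \eqref{e-2} give
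\[
X_\lambda=\bar X_\lambda+\mathcal J_\lambda Y(0,\bar x)\,\kappa+\cO(\tau).
\]
The same holds for $X'$, with $|x'-\bar x'|\le h^{3/2}$. Expanding $(z,z')\mapsto\omega(\lambda,z)(z'-z)$ at $(\bar X_\lambda,\bar X'_\lambda)$, we obtain
\begin{equation}\label{e-3}
\omega(\lambda,X_\lambda)(X'_\lambda-X_\lambda)=\Lambda(W,\xi)+\cO(\tau),\qquad
\Lambda(W,\xi)=\Lambda_0+\lambda\sum_Q(A\,m_Q+A'm'_Q)\,\xi_Q .
\end{equation}
Here
\[
m_Q=\int_0^he_Q(t,\bar X_t)\,\dd t,\qquad m'_Q=\int_0^he_Q(t,\bar X'_t)\,\dd t,\qquad
A'=\omega(\lambda,\bar X_\lambda)\mathcal J'_\lambda Y(0,\bar x').
\]
The variables $\Lambda_0,A,A',m_Q,m'_Q$ depend only on $W,\bar x,\bar x'$.

If $|x-x'|\ge\lambda^{n+1}$, the conclusion of the lemma holds for every $\xi$. Indeed,
\[
X'_\lambda-X_\lambda=x'-x+\cO(\lambda^{1/2}|x'-x|+h),
\]
so $\Delta_\lambda(X_\lambda,X'_\lambda)\ge\lambda^{2n+2}/4\ge\lambda^\beta$ outside an event of probability $C\lambda$.

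For the remaining pairs, fix an $h^{3/2}$-net of $K$ with at most $Ch^{-3d/2}$ points. Let $\mathcal P$ be the set of pairs of net points such that
\[
\Delta_0(\bar x,\bar x')\ge\tfrac12\lambda^{\beta+1},\qquad|\bar x-\bar x'|\le2\lambda^{n+1}.
\]
Then $\#\mathcal P\le C\lambda^{-24qd}$. Since $\Delta_0$ is Lipschitz on $K\times K$, \eqref{e-1} shows that the net points nearest to any remaining pair $(x,x')$ form a pair in $\mathcal P$. For a pair in $\mathcal P$ we have $A'=\Gamma(\bar x')+\cO(\lambda^{n+1})$. Lemma \ref{lem-G} therefore gives
\begin{equation}\label{e-4}
\p(|A'|<\lambda^n)\le C\lambda^{2\varkappa}.
\end{equation}

\textbf{Step 3. The cells visited by the uncontrolled paths.}
Fix $(\bar x,\bar x')\in\mathcal P$. Let $\Omega_0$ be the set of noise paths for which
\[
\Delta_{j\tau}(\bar X_{j\tau},\bar X_t)\le\ell^2,\quad
\Delta_{j\tau}(\bar X'_{j\tau},\bar X'_t)\le\ell^2\qquad\text{for all }j<N,\ t\in[j\tau,(j+1)\tau].
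\]
During step $j$, \eqref{d-2} gives $\omega(j\tau,\bar X_{j\tau})\sigma(t,\bar X_t)=\cO(\tau^{1/2})$. Hence the supremum of $\Delta_{j\tau}(\bar X_{j\tau},\bar X_t)$ over the step is $\cO(\tau)=\cO(\lambda^2\ell^2)$, and likewise for $\bar X'$. Using a high moment, we get
\begin{equation}\label{e-5}
\p(\Omega_0^c)\le C_pN\lambda^{2p}\le C\lambda .
\end{equation}

Next we claim that, for every fixed $C_1$,
\begin{align}
\p\big(\Delta_t(\bar X_t,\bar X'_t)\le C_1\ell^2\big)&\le C\lambda,&&0\le t\le h,\label{e-6}\\
\p\big(|\bar X'_t-z|\le C_1\ell\big)&\le C\lambda,&&h/2\le t\le h,\ z\in\R^d.\label{e-7}
\end{align}
To prove \eqref{e-6}, put $v=\bar x'-\bar x$. For $t\le h$,
\[
\bar X'_t-\bar X_t=v+\big(\sigma(0,\bar x')-\sigma(0,\bar x)\big)W_t+\cO(|v|h).
\]
If $|v|^2\ge\lambda^{\beta+1}/4$, then outside an event of probability $Ch$ we have $|\bar X'_t-\bar X_t|^2\ge|v|^2/4>C_1\ell^2$. Otherwise, $\phi=\omega(0,\bar x)v$ satisfies $|\phi|\ge\lambda^{\beta+1}/4$, and $|v|h\le C\tau$. Multiply the last expansion by
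\[
\omega(t,\bar X_t)=\omega(0,\bar x)+\sum_{j=1}^m(D_j\omega)(0,\bar x)W^j_t+\cO(h).
\]
This gives $\omega(t,\bar X_t)(\bar X'_t-\bar X_t)=\phi+\mathcal G+\cO(\tau)$, where $\mathcal G$ is a centred, possibly degenerate, Gaussian variable. Whatever its variance, the law of $\mathcal G$ has density at most $C/|\phi|$ outside $(-|\phi|/2,|\phi|/2)$. So the probability in \eqref{e-6} is at most $C\ell^2/|\phi|+C\tau/\ell^2\le C\lambda$.

To prove \eqref{e-7}, use $\bar X'_t=\bar x'+\sigma(0,\bar x')W_t+\cO(h)$ and $|\sigma_1|\ge c$. The probability is at most $C\ell h^{-1/2}+Ch/\ell\le C\lambda$.

\textbf{Step 4. One choice of $\xi$ for all pairs.}
For $(\bar x,\bar x')\in\mathcal P$, let
\[
\pi(\xi)=\p\big(W\in\Omega_0,\ |\Lambda(W,\xi)|\le2\lambda^\beta\big).
\]
Now let the $\xi_Q$ be independent and uniform on $[-1,1]$. We claim that, for every integer $M\ge1$,
\begin{equation}\label{e-8}
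\E\big[\pi(\xi)^M\big]\le(C_M\lambda^{2\varkappa})^M .
\end{equation}
Let $W^{(1)},\dots,W^{(M)}$ be independent Brownian motions, independent of $\xi$. The left-hand side is $\p(E_1\cap\dots\cap E_M)$, where
\[
E_i=\big\{W^{(i)}\in\Omega_0,\ |\Lambda(W^{(i)},\xi)|\le2\lambda^\beta\big\}.
\]

Fix paths $W^{(1)},\dots,W^{(i-1)}\in\Omega_0$. Let $S$ be the set of cells for which $m_Q$ or $m'_Q$ is non-zero for one of these paths, and fix also $(\xi_Q)_{Q\in S}$. This determines $E_1,\dots,E_{i-1}$. The other $\xi_Q$ and the path $W^{(i)}$ keep their original joint law. Let $\mathcal Z_j$ be the set of positions at time $j\tau$ of the $2(i-1)$ uncontrolled trajectories driven by the fixed paths. By (C1), every cell of step $j$ in $S$ lies within distance $C\ell$ of $\mathcal Z_j$.

Let $\bar X,\bar X'$ now be driven by $W^{(i)}$. Call a step $j\in[N/2,N)$ \emph{free} if
\[
\Delta_{j\tau}(\bar X_{j\tau},\bar X'_{j\tau})>C_1\ell^2\quad\text{and}\quad
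\operatorname{dist}(\bar X'_{j\tau},\mathcal Z_j)>C_1\ell .
\]
By \eqref{e-6}, \eqref{e-7} and Markov's inequality, there are at least $N/4$ free steps outside an event of probability $C_M\lambda$.

Suppose that $W^{(i)}\in\Omega_0$ and that step $j$ is free. If $C_1$ is large enough, then by (C1) and \eqref{d-4} no cell visited by $\bar X'$ during this step is visited by $\bar X$ or belongs to $S$. By (C2), $\bar X'$ visits at most $C$ cells during the step, and their weights $m'_Q$ add up to $\tau\int\zeta$. So each free step supplies a cell $Q\notin S$ with $m_Q=0$ and $m'_Q\ge c\tau$.

Consequently, if $W^{(i)}\in\Omega_0$, $|A'|\ge\lambda^n$ and at least $N/4$ steps are free, then $\Lambda(W^{(i)},\xi)$ is an affine function of finitely many $\xi_Q$, $Q\notin S$, with standard deviation at least
\[
c\,\lambda^{n+1}\tau\sqrt N\ge c\,\lambda^{\beta-1}.
\]
By \eqref{CW} in degree one, it lies in $[-2\lambda^\beta,2\lambda^\beta]$ with probability at most $C\lambda$. Together with \eqref{e-4}, this bounds the conditional probability of $E_i$ by $C_M\lambda^{2\varkappa}$. Induction on $i$ proves \eqref{e-8}.

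By \eqref{e-8} and Markov's inequality, the probability that $\pi(\xi)>\lambda^\varkappa$ for some pair in $\mathcal P$ is at most $C\,C_M^M\lambda^{\varkappa M-24qd}$. Fix $M>24qd/\varkappa$. For small $\lambda$ this probability is less than one. So there is a deterministic $\xi$ with $\pi(\xi)\le\lambda^\varkappa$ for all pairs in $\mathcal P$. Take $a=a^\xi$. For every remaining pair $(x,x')$, \eqref{e-3} and \eqref{e-5} give
\[
\p\big(\Delta_\lambda(X_\lambda,X'_\lambda)<\lambda^\beta\big)
\le\pi(\xi)+\p(\Omega_0^c)+C\tau\lambda^{-\beta}\le C\lambda^\varkappa .\qedhere
\]
\end{proof}

\subsection{Necessity of the criterion}

\begin{mythm}\label{thm-nec}
Assume $\mathrm{(H1)}$, $\mathrm{(H2)(i)}$ and $\mathrm{(H3)}$, and suppose that \eqref{crit} fails. Let $H=0$ and $g=0$. Then there are $s\in(0,T)$, an open ball $K'$, and a cost $f\in C_b^\infty([0,T]\times\R^d\times U)$ convex in $u$, with the following property. For every $\mu\in\pb_2(\R^d)$ with $\mu(K')>0$, an optimal control for $(s,\mu)$ exists, but no optimal control is strong. Moreover, no optimal state process is adapted to the completed filtration generated by $W$ and an $\F_s$-measurable random variable.
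\end{mythm}

\begin{proof}
\textbf{Step 1.} We find maps $F_0,F_1\in C_b^\infty$ with values in $\R^k$, with $\sup|F_0|$ as small as we wish, such that Theorem \ref{thm-no} applies to the drift $b+BF_0$ and the field $Y=BF_1$.

\emph{Case 1: $\cB\subset\cN$ everywhere.} Let $\mathfrak C$ be the space of smooth fields $Z$ such that $\ad_IZ\in\cN$ everywhere, for every word $I$. It is stable under each $\ad_j$. Let $Z,Z'\in\mathfrak C$, and write $Z'=\sum_{j\ge1}\theta_j\sigma_j$ with smooth $\theta_j$. Then
\[
[Z,Z']=\sum_{j=1}^m\big((Z\cdot\nabla\theta_j)\sigma_j-\theta_j\ad_jZ\big)\in\cN .
\]
By the Jacobi identity, $\ad_I[Z,Z']$ is a sum of brackets of elements of $\mathfrak C$, so it lies in $\cN$ too. Thus $\mathfrak C$ is closed under brackets. If it contained every $B_l$, it would contain $\mathfrak I$, and \eqref{crit} would hold. Hence some $\ad_IB_l$ lies outside $\cN$ at some point, and by continuity we may take $0<t<T$. Choose $F_0=0$ and $Y=B_l$, so that $\cN+\R Y=\cN$.

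\emph{Case 2: $\cB\not\subset\cN$ somewhere.} By (H3), after relabelling, there is an open set $G\subset(0,T)\times\R^d$ on which $B_1\notin\cN$ and $B_1,B_2$ are linearly independent. If $B_2\notin\cN+\R B_1$ somewhere in $G$, shrink $G$ so that this holds throughout, and take $Y=B_2$. Otherwise $B_2-\theta B_1\in\cN$ on $G$ for a smooth function $\theta$. After shrinking $G$, extend $\theta$ to a $C_b^\infty$ function and take $Y=B_2-\theta B_1$. In both situations, on $G$,
\[
Y\ne0,\qquad \dim(\cN+\R Y)\text{ is constant},\qquad B_1\notin\cN+\R Y .
\]
Fix $p\in G$, and let $F_0=(\psi,0,\dots,0)$ with $\psi\in C_c^\infty$ and $\psi(p)=0$. Replacing $b$ by $b+\psi B_1$ changes $\ad_0Y(p)$ into
\[
\ad_0Y(p)-(Y\cdot\nabla\psi)(p)\,B_1(p).
\]
This vector lies in $\cN+\R Y$ for at most one value of $(Y\cdot\nabla\psi)(p)$. So an arbitrarily small $\psi$ has the required property.

\textbf{Step 2.} Let $s$, $K'$ and $a$ be given by Theorem \ref{thm-no}. Take $F_0$ and $\veps$ so small that $F=F_0+aF_1$ has values in $U$. Define
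\[
f(t,x,u)=e^{-1/(t-s)}\,|u-F(t,x)|^2\quad\text{for }t>s,\qquad f(t,x,u)=0\quad\text{for }t\le s .
\]
This function is convex in $u$, and it belongs to $C_b^\infty$ by Theorem \ref{thm-no}(i). Since $F$ is bounded and continuous, its closed-loop equation has a weak solution. Hence $V(s,\mu)=0$, and the value is attained.

A control is optimal if and only if $\alpha_t=F(t,X_t)$ holds $\dd t\otimes\p$-almost everywhere. Its state process then solves \eqref{d-1} with $b+BF_0$ in place of $b$. Theorem \ref{thm-no}(ii) completes the proof.
\end{proof}

\begin{myrem}
In Theorem \ref{thm-nec}, the infimum over strong controls is also zero, as the feedbacks $F\mathbf 1_{\{t\ge s+\delta\}}$ show. Only attainment fails, and it fails for every initial law with full support. If $\cB\subset\cN$ everywhere, Girsanov's theorem shows that the closed-loop equation of $F$ is unique in law. So the uniqueness in law required in \cite{Shao} does not make an optimal feedback strong once the noise is degenerate.
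\end{myrem}

\begin{myrem}
For a single control direction transversal to the noise, which (H3) excludes, we do not obtain a complete classification. Theorem \ref{thm-no} and Step 2 above give non-existence when a bracket $\ad_IB_1$ leaves $\cN+\R B_1$ on an open set where this space has constant dimension and $\sigma\ne0$. Remark \ref{rem-H3} gives a system of this type for which statement (d) holds. Diffusion matrices that depend on the control or on the law are not treated here.
\end{myrem}

\begin{thebibliography}{99}

\bibitem{Ba} M.~T. Barlow, One dimensional stochastic differential equations with no strong solution, \emph{J. London Math. Soc.} 26 (1982), 335--347.

\bibitem{CW} A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$, \emph{Math. Res. Lett.} 8 (2001), 233--248.

\bibitem{CD} R. Carmona, F. Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I, II}, Springer, 2018.

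\bibitem{Ch} P.-E. Chaudru de Raynal, Strong existence and uniqueness for degenerate SDE with H\"older drift, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 53 (2017), 259--286.

\bibitem{CR} A.~M.~G. Cox, B.~A. Robinson, SDEs with no strong solution arising from a problem of stochastic control, \emph{Electron. J. Probab.} 28 (2023).

\bibitem{DPT} M.~F. Djete, D. Possama\"i, X. Tan, McKean--Vlasov optimal control: limit theory and equivalence between different formulations, \emph{Math. Oper. Res.} 47 (2022); arXiv:2001.00925.

\bibitem{ENJ} N. El Karoui, D.~H. Nguyen, M. Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, \emph{Stochastics} 20 (1987), 169--219.

\bibitem{GM} I. Gy\"ongy, T. Mart\'inez, On stochastic differential equations with locally unbounded drift, \emph{Czechoslovak Math. J.} 51 (2001), 763--783.

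\bibitem{HL} U.~G. Haussmann, J.-P. Lepeltier, On the existence of optimal controls, \emph{SIAM J. Control Optim.} 28 (1990), 851--902.

\bibitem{HR} E. Hess-Childs, K. Rowan, Sharp pathwise nonuniqueness for additive SDEs, arXiv:2604.23883, 2026.

\bibitem{Is} A. Isidori, \emph{Nonlinear Control Systems}, 3rd ed., Springer, 1995.

\bibitem{KP} P.~E. Kloeden, E. Platen, \emph{Numerical Solution of Stochastic Differential Equations}, Springer, 1992.

\bibitem{Ku} H. Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.

\bibitem{La17} D. Lacker, Limit theory for controlled McKean--Vlasov dynamics, \emph{SIAM J. Control Optim.} 55 (2017), 1641--1672; arXiv:1609.08064.

\bibitem{La18} D. Lacker, On a strong form of propagation of chaos for McKean--Vlasov equations, \emph{Electron. Commun. Probab.} 23 (2018).

\bibitem{LZ} D. Luo, G. Zhao, Strong solvability and its failure for critical SDEs, arXiv:2610.41128, 2026.

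\bibitem{Shao} J. Shao, Existence of optimal feedback controls for McKean--Vlasov SDEs, arXiv:2310.10950, 2023.

\bibitem{Ts} B.~S. Tsirelson, An example of a stochastic differential equation having no strong solution, \emph{Theory Probab. Appl.} 20 (1975), 416--418.

\bibitem{Ve} A.~Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations, \emph{Math. USSR Sb.} 39 (1981), 387--403.

\bibitem{WZ} F.-Y. Wang, X. Zhang, Degenerate SDE with H\"older--Dini drift and non-Lipschitz noise coefficient, \emph{SIAM J. Math. Anal.} 48 (2016), 2189--2226.

\bibitem{YZ} J. Yong, X.~Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.

\bibitem{Zv} A.~K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, \emph{Math. USSR Sb.} 22 (1974), 129--149.

\bibitem{Kin} \emph{Strong well-posedness of kinetic SDEs with spatially $1/2$-H\"older drifts}, preprint, arXiv:2612.34720, 2026.

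\end{thebibliography}

\end{document}
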